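# A Converse of the Convolution Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Let a real function of a finite dimensional parameter be estimated from an i.i.d. sample. Assume that the local experiments converge, at arbitrary coordinatewise rates, to a translation invariant limit. Suppose that the limit distribution of some regular estimator sequence is a convolution factor of that of every other. Then there are only two possibilities. Either this distribution is normal and the rate is $\sqrt n$, or it is, after a translation, that of a finite linear combination of independent exponential variables and the rate is $n$, both rates up to slowly varying factors. Moreover, a convolution theorem holds precisely when a normal or exponential shift that carries the functional splits off from the limit experiment as an independent factor.

*Key words:* Convolution theorem; Infinitely divisible experiment; Least favourable submodel; Nonregular model; Nuisance parameter.

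## 1 Introduction

The convolution theorem of Hájek (1970) and Inagaki (1970) identifies a best limit distribution without reference to a loss function. Le Cam (1972) showed that its proof does not depend on normality. In the formulation of van der Vaart (1991, Theorem 5.1), it suffices that the limit experiment consists of observing $h+V$, where $V$ is any random vector with a density. Van der Vaart suggested that non-Gaussian limit experiments might give bounds for nonregular functionals, and raised the question of what a least favourable submodel should be in such cases. Yet the shifts among his examples are all normal or exponential.

This paper shows that for finite dimensional i.i.d. models there is nothing else. It gives a necessary and sufficient condition for a functional to have a convolution theorem, in the presence of nuisance parameters of any type and rate. The densities need not be smooth, and no form is assumed for their singularities. A convolution theorem always comes from a least favourable submodel, and this submodel is a normal shift or a product of exponential shifts. In particular, there is no convolution theorem at any rate $n^\gamma$ with $\gamma\ne\frac12,1$.

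Earlier work concerns sufficient conditions and their limits. Le Cam (1994) and Janssen & Ostrovski (2013) prove convolution theorems for certain infinite dimensional shifts, and Pötzelberger, Schachermayer & Strasser (2000) give such shifts for which the theorem fails. The closest results in the converse direction that I know are finite sample characterizations. Dynkin (1951) and Ferguson (1962) characterize location families with sufficient statistics of fixed dimension, and Eberl (1983) characterizes normality through invariantly sufficient linear statistics. These results do not apply here. A convolution theorem for one functional yields no sufficient statistic and does not make the limit experiment a shift. It restricts only one marginal of the posterior distribution.

The proof starts from that marginal, whose shape must be nonrandom. The limit experiment has a Gaussian and a Poisson part, and adding a Poisson point can then only translate the marginal. At small scales this forces all Poisson intensities to be monotone in some direction of the parameter space. In an extremal direction of this kind the intensities turn out to be indicators of half-spaces. Restriction to the boundary of a half-space removes one exponential variable, and the theorem follows by induction on the dimension.

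The assumptions are given in § 2, the theorem in § 3 and examples in § 4. Sections 5–8 contain technical results, and the proof is completed in § 9.

A hat denotes a characteristic function, $\varepsilon_s$ is the point mass at $s$, and $\lesssim$ means 'at most a constant times'. The *affinity* of $P$ and $P'$ is $\int\sqrt{dP\,dP'}$. The product of two experiments is the experiment of observing both independently.

## 2 Local Experiments

Consider a sample of size $n$ from a distribution $\Pi_\theta$, where $\theta$ ranges over an open subset of $\mathbb R^m$. Fix $\theta$, let $\delta_n\to0$ be diagonal matrices with positive diagonal, and set $P_{n,h}=\Pi^n_{\theta+\delta_nh}$. Assume that, in the sense of Le Cam,

$$\mathscr E_n=(P_{n,h}:h\in\mathbb R^m)\to\mathscr E=(P_h:h\in\mathbb R^m),\qquad \|P_{n,h_n}-P_{n,h}\|\to0\ \text{ if } h_n\to h. \tag{2.1}$$

Then $h\mapsto P_h$ is continuous in total variation, so that $\mathscr E$ is dominated. Assume also that

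$$P_y\ne P_0\ \text{ and }\ (P_{y+h}:h\in\mathbb R^m)\text{ is equivalent to }\mathscr E,\qquad\text{every } y\neq0. \tag{2.2}$$

The real function $\chi(\theta)$ to be estimated should satisfy, for numbers $R_n>0$ and a linear form $\kappa\ne0$,

$$R_n\bigl(\chi(\theta+\delta_nh_n)-\chi(\theta)\bigr)\to\kappa(h)\quad\text{if } h_n\to h. \tag{2.3}$$

*Note.* As Le Cam observed, translation invariance is hardly a restriction. Suppose the model is measurable and (2.1) holds at every $\theta$ with the same $\delta_n$. The Hellinger transform at $\theta$ with arguments $y+h_i$ equals the one at $\theta+\delta_ny$ with arguments $h_i$. Bounded convergence and continuity of translation in $L_1$ therefore give invariance at almost every $\theta$.

Self-similarity of the limit is automatic; compare Strasser (1985) and Janssen (1986). Write $\mathscr E^t$ for an experiment whose Hellinger transforms are the $t$th powers of those of $\mathscr E$.

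LEMMA 2.1. *There is a matrix $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$ with $\gamma_i>0$ such that $(P_{t^\Gamma h}:h\in\mathbb R^m)$ is a version of $\mathscr E^t$ for every $t>0$. The sequence $R_n$ is regularly varying, and its index $\gamma$ satisfies $\kappa(t^\Gamma h)=t^\gamma\kappa(h)$.*

*Proof.* Let $\alpha_n(s)$ and $\alpha(s)$ be the affinities, in $\mathscr E_n$ and $\mathscr E$, between $0$ and $s$ times the $i$th unit vector. Then $\alpha_n\to\alpha$ locally uniformly, $\alpha$ is continuous, and $\alpha(s)=1$ only for $s=0$. Let $n'/n\to t$ and $\lambda_n=(\delta_{n'})_{ii}/(\delta_n)_{ii}$. Since $\alpha_{n'}(s)=\alpha_n(\lambda_ns)^{n'/n}$, a finite limit point $\lambda$ satisfies $\alpha(s)=\alpha(\lambda s)^t$. This excludes $\lambda=0$ and, on exchanging $n$ and $n'$, also $\lambda=\infty$. It determines $\lambda$, because $\alpha(s)\equiv\alpha(cs)$ with $c<1$ would give $\alpha\equiv1$.

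Thus $(\delta_n)_{ii}$ is regularly varying, say of index $-\gamma_i$, and $\alpha(t^{\gamma_i}s)=\alpha(s)^t$ forces $\gamma_i>0$. The same calculation for general Hellinger transforms proves the first assertion. If $\kappa$ does not vanish on the $i$th axis, then (2.3) along that axis gives $R_{n'}/R_n\to t^{\gamma_i}$. □

Let $H_\lambda$ be the eigenspace of $\Gamma$ for the eigenvalue $\lambda$, and write the affinity of $P_0$ and $P_h$ as $\exp(-d^2(h)/2)$. By the lemma and continuity,

$$d^2(t^\Gamma h)=t\,d^2(h),\qquad \sum|h_i|^{1/\gamma_i}\lesssim d^2(h)\lesssim\sum|h_i|^{1/\gamma_i}. \tag{2.4}$$

A sequence of possibly randomized estimators $T_n$ is *regular* at $\theta$ if $R_n(T_n-\chi(\theta+\delta_nh))$ converges under $P_{n,h}$ to a distribution $L$ that does not depend on $h$. A randomized estimator $T$ in $\mathscr E$ is *equivariant in law* if the law of $T-\kappa(h)$ under $P_h$ does not depend on $h$.

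LEMMA 2.2. *The limit distributions of regular sequences are exactly the laws under $P_0$ of the equivariant-in-law estimators.*

*Proof.* One inclusion is Theorem 4.1 of van der Vaart (1991). Conversely, on finite parameter sets convergence of experiments is convergence in deficiency (Le Cam, 1972). Given an equivariant-in-law estimator with law $L$, a diagonal argument thus gives statistics in $\mathscr E_n$ that converge to $L*\varepsilon_{\kappa(h)}$ for every rational $h$. By (2.1) this extends to every $h$. Divide by $R_n$ and add $\chi(\theta)$. □

## 3 Converse Convolution Theorem

Say that *the convolution theorem holds* if some regular sequence has a limit distribution $L_0$ that is a convolution factor of the limit distribution of every regular sequence. Then $L_0$ is unique up to translation.

THEOREM 3.1. *Under* (2.1)–(2.3) *the following statements are equivalent.*

(i) *The convolution theorem holds.*

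(ii) *In $\mathscr E$, with Lebesgue measure as prior, the posterior law of $\kappa(h)$ is almost surely a translate of one fixed law.*

(iii) *There are linear coordinates $(h_1,\dots,h_k,z)$ on $\mathbb R^m$ such that $\kappa(h)=\sum_{i\le k}a_ih_i$ and $\mathscr E$ is equivalent to observing*

$$h_1+V_1,\ \dots,\ h_k+V_k$$

*together with an independent observation whose law depends on $z$ only. Here $V_1,\dots,V_k$ are independent, and either all standard normal or all standard exponential.*

*In that case $L_0$ is a translate of the law of $\sum a_iV_i$. The index of $R_n$ is $\gamma=\frac12$ in the normal case and $\gamma=1$ in the exponential case.*

The least favourable submodel is $\{z=0\}$. The remaining factor is unrestricted and may involve other rates. Regular sequences always exist under (2.1)–(2.3), since the posterior mean is equivariant. Thus when (iii) fails there are regular limit distributions, but no best one in the convolution order.

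The proof is given in § 9. Infinite dimensional parameters are not treated, although the theorem applies to any finite dimensional submodel that satisfies (2.1)–(2.3).

## 4 Some Examples

The convergence of the local experiments in these examples is known and is not proved here.

### 4.1 Cusps and Poles

Consider a location family whose density has a cusp of order $0<\alpha<\frac12$ at a point where it is positive. Then $\gamma=1/(1+2\alpha)$. For a gamma or Weibull density of shape $\beta<2$ one has $\gamma=1/\beta$. See Ibragimov & Has'minskii (1981, Ch. VI). Except for $\beta=1$, the rate alone excludes a convolution theorem. Adding nuisance parameters that leave this rate unchanged cannot restore it.

### 4.2 Densities with Jumps

For a location family with finitely many jumps, the limit experiment consists of Poisson processes with a common change point (van der Vaart, 1991, § 8.7). As $m=1$, statement (iii) says that $\mathscr E$ itself is an exponential shift. By the uniqueness recalled in § 5, the convolution theorem holds if and only if all jumps are up from zero or all are down to zero.

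### 4.3 Boundary Regression

Observe $Z$ and $\theta\cdot Z+e$, where $e$ is an independent exponential error, and $Z$ is bounded, has first coordinate one, and spans $\mathbb R^m$. The limit experiment is a Poisson process on $\{(z,s):s>h\cdot z\}$ with intensity $P^Z(dz)\,ds$; see Hirano & Porter (2003) and Chernozhukov & Hong (2004). An exponential factor in (iii) corresponds to a support point of $Z$ that lies outside the linear span of the rest of the support. Hence $c\cdot\theta$ has a convolution theorem if and only if $c$ is a linear combination of such points. This is the case for every $c$ if there are $m$ support points, and for no $c\neq0$ if $Z$ has no atoms.

## 5 Gaussian and Poisson Parts

The experiment $\mathscr E$ is a limit of products of identical factors, and by (2.4) no two of its members are orthogonal. Hence the Lévy–Khintchine theorem for experiments applies (Le Cam, 1986, Ch. 9; Milbrodt & Strasser, 1985). It states that $\mathscr E$ is equivalent to observing two independent objects:

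* a white noise on a Hilbert space, with drift $2\varphi(h)$, where $\varphi(0)=0$;
* a Poisson process with intensity $\ell_x(h)\,\nu(dx)$.

In particular,

$$d^2(h-h')=|\varphi(h)-\varphi(h')|^2+\int\Bigl(\sqrt{\ell_x(h)}-\sqrt{\ell_x(h')}\Bigr)^2\nu(dx). \tag{5.1}$$

The theorem includes a uniqueness statement. The type of the experiment on a finite parameter set determines the distances $|\varphi(h)-\varphi(h')|$ on that set. It also determines $\int\Phi(\ell_x)\,\nu(dx)$ for every measurable $\Phi\ge0$ of the values on that set that is positively homogeneous of degree one and vanishes on constants.

Apply the theorem to rational $h$ and extend by continuity. Then the Hilbert space is separable, $\nu$ is $\sigma$-finite and $\ell$ is jointly measurable. Uniqueness extends to $\Phi$ that depend on countably many values. It also extends to $\Phi$ that depend on the Lebesgue class of $\ell_x$, since this class is almost surely determined by the values at an i.i.d. sequence of points with a positive density. Multiplying $\varphi$ by $\sqrt t$ and $\nu$ by $t$ gives $\mathscr E^t$. Therefore

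$$\int\Phi\bigl(\ell_x(y+t^\Gamma\cdot)\bigr)\,\nu(dx)=t\int\Phi(\ell_x)\,\nu(dx),\qquad\text{every } y,\ t>0, \tag{5.2}$$

and both terms in (5.1) are functions of $h-h'$ that scale as $d^2$ does.

LEMMA 5.1. *Every $\gamma_i\ge\frac12$. The experiment $\mathscr E$ is the product of a nondegenerate normal shift in the coordinates with $\gamma_i=\frac12$ and an experiment in the other coordinates.*

*Proof.* For $e\in H_\lambda$ the triangle inequality gives $2^{1/(2\lambda)}d(e)=d(2e)\le2d(e)$. If $\lambda=\frac12$, there is equality in the triangle inequality along every line $h+se$. Then $s\mapsto\sqrt{\ell(h+se)}$ is affine. Being nonnegative, it is constant.

Each term in (5.1) is a continuous negative definite function. So it has a unique representation

$$h\cdot\Sigma h+\int(1-\cos\xi\cdot h)\,\sigma(d\xi)$$

with $\sigma$ a symmetric Lévy measure, and both summands scale as $d^2$ does. Hence $\Sigma$ vanishes on $H_\lambda$ for $\lambda\ne\frac12$. The integral is $o(|h|^2)$ at infinity, and so vanishes on $H_{1/2}$. □

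Call the experiment *reduced* if every $\gamma_i>\frac12$. The two terms of (5.1) are then given by Lévy measures $\sigma$ and $\sigma'$, whose supports are invariant under $t^\Gamma$. One may take $\varphi(h)=(1-\cos\xi\cdot h,\ \sin\xi\cdot h)/\sqrt2$ in $L_2(\sigma)^2$. The restriction of a reduced experiment to a $\Gamma$-invariant subspace has all these properties too.

Let $w$ be a probability density proportional to $(1+|h|)^{-N}$, with $\int d^2w\,dh<\infty$. By absorbing a factor in $\nu$, arrange that

$$\int\ell_x(h)w(h)\,dh=1,\qquad\text{every } x. \tag{5.3}$$

The triangle inequality in $L_2(w)$ then gives $\sqrt{\ell(h)}-1\in L_2(\nu)$. So $P_h$ has a jointly measurable density $p(h)$ with respect to the law $Q$ of a driftless noise and a Poisson process of intensity $\nu$.

Adding a point $x$ to the observation multiplies $p$ by $\ell_x$. Shifting the noise by $f$ multiplies $p$ by $\exp 2\langle f,\varphi\rangle$. A $Q$-almost sure property remains almost sure after the first operation for $\nu$-almost every $x$, by Mecke's formula (Last & Penrose, 2018, Ch. 4). The same holds for the second operation, by the Cameron–Martin theorem.

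## 6 Posterior Distributions

Write $p(B)=\int_Bp\,dh$ and $q=p/p(\mathbb R^m)$. The law of $q$ depends only on the type of the experiment. Hence $q(\cdot+h)$ has the same law under $P_h$ as $q$ has under $P_0$. The moment bound below follows the method of Ibragimov & Has'minskii (1981, § I.5).

LEMMA 6.1. *Under every $P_h$ one has $0<p(\mathbb R^m)<\infty$ almost surely. Furthermore $E_0\int|h|^jq\,dh<\infty$ for every $j$, and for measurable $\Phi\ge0$*

$$E_0\Phi(q)=E_0\int\Phi\bigl(q(\cdot+h)\bigr)q(h)\,dh. \tag{6.1}$$

*Proof.* Positivity holds for almost every $h$ by Fubini's theorem, and for every $h$ by continuity. Let $B$ be the unit cube centred at zero and $\beta=1/\max\gamma_i$. Divide $B$ and $y+2B$ into cells of side $r$, and replace $p$ on each cell by its value at one point. By (2.4), for some $c>0$,

$$E_Q\bigl[p(B)\wedge p(y+2B)\bigr]\lesssim r^{\beta/2}+r^{-m}e^{-c|y|^\beta}.$$

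For suitable $r$ this is $\lesssim\exp(-c'|y|^\beta)$. Summing over integer $y$, and translating $B$, shows that $p(\mathbb R^m)<\infty$. The moments are finite because

$$E_0q(y+B)=\int_BE_hq(y+h+B)\,dh\le E_Q\bigl[p(B)\wedge p(y+2B)\bigr].$$

The integral on the right of (6.1) is a translation invariant function of $q$. So its expectation may be taken under $\int P_yw(y)\,dy$, which gives

$$\int E_h\Bigl[\Phi(q(\cdot+h))\int wq\Bigr]dh=E_0\Bigl[\Phi(q)\iint w(y)q(y-h)\,dy\,dh\Bigr]=E_0\Phi(q).\qquad\square$$

Let $S=\int\kappa q\,dh$ be the posterior mean.

LEMMA 6.2. *Statement* (i) *of Theorem* 3.1 *implies* (ii).

*Proof.* Let $\mu_q$ be the law of $S-\kappa(h)$ under $q$. For a Borel set $\mathscr B$ of laws, the estimator $S+M1\{\mu_q\notin\mathscr B\}$ is equivariant in law. By (6.1) and Lemma 2.2,

$$E_0[\mu_q;\mu_q\in\mathscr B]+E_0[\mu_q;\mu_q\notin\mathscr B]*\varepsilon_M=L_0*W_M$$

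for some law $W_M$. A vague limit as $M\to\infty$ shows that $L_0$ is a factor of $E_0[\mu_q\mid\mu_q\in\mathscr B]$. The laws that have $L_0$ as a factor form a weakly closed set. Let $\mathscr B$ shrink through convex neighbourhoods to a point in the support of the law of $\mu_q$. It follows that $\mu_q=L_0*W_q$ almost surely, for some law $W_q$.

Next let $T$ be equivariant in law with law $L_0$. Average $\hat L_0(u)=E_he^{iu(T-\kappa(h))}$ over a cube $K$ to find

$$|\hat L_0(u)|\le\frac1{|K|}E_Q\Bigl|\int_Ke^{-iu\kappa}p\,dh\Bigr|\le\frac1{|K|}\int_KE_h\bigl[|\hat\mu_q(u)|+2q(K^c)\bigr]dh.$$

As $K\uparrow\mathbb R^m$ this tends to $E_0|\hat\mu_q(u)|$. Since $|\hat\mu_q|\le|\hat L_0|$, almost surely $|\hat W_q|=1$ near zero. Thus $W_q$ is degenerate. □

## 7 Multipliers

In this section and the next, $\mathscr E$ is reduced, $\kappa\neq0$ and (ii) holds. 'Almost every $q$' refers to $Q$ on $\{p(\mathbb R^m)>0\}$. For translation invariant properties of $q$ this is the same as $P_0$-almost every $q$.

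Under $q$ the variable $Y=\kappa(h)-S$ has a fixed law $G$, with a density, mean zero, and finite cumulants $c_j$. By (6.1), $G$ is also the law of $\kappa(h)-S$ under $P_h$.

Let $\mathscr G$ be the set of nonnegative integrable functions on $\mathbb R^m$ whose image measure under $\kappa$ is a multiple of a translate of $G$. It is closed in $L_1$. Call $\ell\geq0$ a *multiplier* of $q$ if $\ell q\in\mathscr G$. Set $C(\ell)=\int\ell q$, and let $\Delta(\ell)$ be the mean of $Y$ under $\ell q/C(\ell)$, or zero if $C(\ell)=0$.

For a polynomial $\Psi$ let $\Psi^*$ be the polynomial with $E\Psi^*(Y+s)=\Psi(s)$ for every $s$. For $\Psi(s)=s^j$ it is the Appell polynomial with formal generating function $e^{uy}/Ee^{uY}$, so that $EY\Psi^*(Y)=c_{j+1}$. Every multiplier satisfies

$$\int\ell\,\Psi^*(Y)\,q\,dh=C(\ell)\,\Psi(\Delta(\ell)). \tag{7.1}$$

LEMMA 7.1. *Almost every $q$ has the following properties.*

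(a) *The product $\ell_{x_1}\cdots\ell_{x_k}$ is a multiplier for $\nu^k$-almost all $x_1,\dots,x_k$.*

(b) *Given $y_0$ and $t$, the functions $\ell_x(y_0+t^{-\Gamma}\cdot)$ and $\ell_x(y+t^{-\Gamma}\cdot)$ and their product are multipliers for almost every $(x,y)$.*

(c) *For $\xi\in\operatorname{supp}\sigma$ and real $s$, the functions $\exp(s\cos\xi\cdot h)$ and $\exp(s\sin\xi\cdot h)$ are multipliers. Moreover,*

$$\int e^{i\xi\cdot h}\Psi^*(Y)\,q\,dh=0\quad\text{if }\Psi(0)=0. \tag{7.2}$$

*Proof.* Part (a) follows by adding points.

For (b), call $f\in\mathscr G$ *good* if it has all moments and $\ell_xf\in\mathscr G$ for almost every $x$. For good $f$ consider the set of $\ell$ such that $\ell(y+t^{-\Gamma}\cdot)f\in\mathscr G$ for almost every $y$. This set is closed in $L_1(w)$, because $f$ has a moment of order $N$. By (5.2) it contains almost every $\ell_x$. Hence it contains the support of the image of $\nu$ in $L_1(w)$. This support does not depend on $f$ and contains almost every $\ell_x$. By adding points and (5.2), both $q$ and $\ell_x(y_0+t^{-\Gamma}\cdot)q$ are good for almost every $x$. Apply the preceding to these two functions.

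For (c), shift the noise by rational multiples of the normalized indicators of rational balls that shrink to $\xi$, and use that $\mathscr G$ is closed. Now let $f$ be the cosine or the sine, and write $\Delta_f(s)=\Delta(e^{sf})$. For $\Psi(s)=s^2$, differentiating (7.1) twice at zero gives $\int f^2\Psi^*(Y)q=2\Delta_f'(0)^2$. Since $\cos^2+\sin^2=1$ and $\int\Psi^*(Y)q=0$, both derivatives $\Delta_f'(0)$ vanish. Differentiating (7.1) once, for general $\Psi$, gives (7.2). □

LEMMA 7.2. *One has $c_4>0$. For almost every $q$ and even $j\ge2$,*

$$\int C(\ell_x)\Delta(\ell_x)^j\,\nu(dx)\le j\gamma c_j. \tag{7.3}$$

*Proof.* Use $q$ as the prior for an independent observation from $\mathscr E^r$, where $r\downarrow0$ along a sequence. The result is a posterior in $\mathscr E^{1+r}$. By Lemma 2.1, $Y=Z+Y'$, where $Z$ is the new posterior mean of $Y$, and $Y'$ is independent of the new observation and distributed as $(1+r)^{-\gamma}Y$. So $Z$ has cumulants $(1-(1+r)^{-i\gamma})c_i$, whence $EZ^j=j\gamma c_jr+O(r^2)$.

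By Jensen's inequality this moment does not increase if only the new Poisson points in a set $B$ of finite $\nu$-measure are observed. Retain the event that there is exactly one such point $x$. Its joint law with $h$ is

$$r\,\ell_x(h)\exp\Bigl(-r\int_B\ell(h)\,d\nu\Bigr)q(h)\,dh\,\nu(dx).$$

Divide by $r$, apply Fatou's lemma, and let $B$ increase. This gives (7.3).

If $c_4=0$, then $S$ is unchanged by adding a point. By (7.2) with $\Psi(s)=s$, its derivative also vanishes along a dense set of shifts of the noise. The Gaussian and Poisson Poincaré inequalities (for the latter see Last & Penrose, 2018, Ch. 18) then make $S$ constant under $P_0$. But $-S$ has law $G$. □

LEMMA 7.3. *The index satisfies $\gamma\le1$.*

*Proof.* Take $e\in H_\gamma$ with $\kappa(e)=1$. The test $S>R/2$ of $P_0$ against $P_{Re}$ has total error at most $G(|Y|\ge R/2)$. Every test has total error at least $\frac12\exp(-R^{1/\gamma}d^2(e))$. So it suffices to show that the tails of $G$ decrease exponentially.

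Suppose that the right tail $\bar G$, say, does not. Then there are $b_k\to\infty$ with $\bar G(b_k+k)/\bar G(b_k-k)\to1$. Fix $q$ as in Lemma 7.1, and let $q_k$ be $q$ conditioned on $Y>b_k$. Although $q_k$ escapes to infinity, every multiplier satisfies

$$\int\ell q_k=C(\ell)\,\frac{\bar G(b_k-\Delta(\ell))}{\bar G(b_k)}\to\int\ell q. \tag{7.4}$$

We show that, for a finite measure $\sigma_0$ equivalent to $\sigma+\sigma'$,

$$\lim_{t\to\infty}\limsup_{k\to\infty}\iint\bigl(1-\cos\xi\cdot t^{-\Gamma}h\bigr)\,q_k(h)\,dh\,\sigma_0(d\xi)=0. \tag{7.5}$$

On the support of $\sigma$ this follows from (7.4) and Lemma 7.1(c), which make the law of each cosine under $q_k$ converge to its law under $q$.

For $\sigma'$, fix $y_0$ and let $y$ be uniform on a ball of radius $r$ around $y_0$. Put $l=\ell_x(y_0)$, $U=\ell_x(y_0+t^{-\Gamma}h)$ and $U'=\ell_x(y+t^{-\Gamma}h)$. Restrict $x$ to a set $B$ of finite measure on which $l$ is bounded, and use the identity

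$$\bigl(\sqrt{UU'}-l\bigr)^2=(U-l)(U'-l)+l\bigl(\sqrt U-\sqrt{U'}\bigr)^2.$$

By Lemma 7.1(b) and (7.4), the $q_k$-integral of the first term on the right converges to its $q$-integral for almost every $(x,y)$. As $t\to\infty$ the latter tends to zero in mean. Indeed, by (5.3) the $y$-average of $|U'-l|$ is $\lesssim(1+|h|)^N$, while $\int_B|U-l|\,d\nu\lesssim(d+d^2)(t^{-\Gamma}h)$. Next, $\int(\sqrt U-\sqrt{U'})^2d\nu\le d^2(y-y_0)$, which is small for small $r$, uniformly in $h$ and $t$. This controls the second term, and also the difference between $(UU')^{1/4}$ and $\sqrt U$. Consequently $U\to l$ in $\nu\otimes q_k$-measure on $B$, in the iterated limit of (7.5).

The increments $I(h)=\sqrt{\ell(y_0+h)}-\sqrt{\ell(h)}$ have an $L_2(\nu)$-norm that does not depend on $h$. So the convergence of $I(t^{-\Gamma}h)$ to $I(0)$ in measure, on sets of finite measure, implies convergence in $L_2(\nu\otimes q_k)$. Now

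$$\|I(h)-I(0)\|^2=2\int(1-\cos\xi\cdot y_0)(1-\cos\xi\cdot h)\,\sigma'(d\xi).$$

Letting $y_0$ range over a countable dense set completes the proof of (7.5).

Finally set $F(h)=\int\int_1^2(1-\cos\xi\cdot\tau^{-\Gamma}h)\,d\tau\,\sigma_0(d\xi)$. Let $|h|\to\infty$ and $h/|h|\to e$. If $\xi\cdot e\ne0$, then $\tau\mapsto\xi\cdot\tau^{-\Gamma}e$ is analytic and not constant. Integration by parts away from its critical points shows that the $\tau$-integral of the cosine tends to zero. The measure $\sigma_0(\xi\cdot e\ne0)$ is positive by (2.2) and lower semi-continuous in $e$. Thus $\liminf_{|h|\to\infty}F(h)=c>0$, and $\liminf_k\int F(T^{-\Gamma}h)q_k\,dh\ge c$ for every $T$. This contradicts (7.5) averaged over $t\in[T,2T]$. □

## 8 Cuts

Let $\mathscr K$ be the set of $v\in H_1$ such that $\varphi(v)=0$, $\ell(v)\ge\ell(0)$ almost everywhere, and

$$J(v)=\int\bigl(\ell(v)-\ell(0)\bigr)\,d\nu<\infty.$$

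By (5.2), $\ell(h+sv)\ge\ell(h)$ almost everywhere, for every $h$ and $s>0$. Hence $\mathscr K$ is a convex cone, and $J$ extends linearly to its span, on which the integral converges absolutely. By continuity $\mathscr K$ is closed, and by (2.2) $J(v)>0$ for nonzero $v\in\mathscr K$.

LEMMA 8.1. *Let $\Psi\ge0$ be a polynomial with $\Psi(0)=0$. For almost every $q$, the vector $u=\int h\,\Psi^*(Y)q\,dh$ has no component in $H_\lambda$ for $\lambda<1$. Its component $v$ in $H_1$ belongs to $\mathscr K$, and*

$$J(v)\le I:=\int C(\ell_x)\Psi(\Delta(\ell_x))\,\nu(dx).$$

*Proof.* By (7.3), $I$ is finite. Set $F_t(x,y)=\int\ell_x(y+t^{-\Gamma}h)\Psi^*(Y)q\,dh$. By (7.1) and (5.2), $F_t\ge0$ and $\int F_t(x,y)\,\nu(dx)=I/t$.

Let $\zeta$ be a smooth density with compact support, and put $\bar\ell_x(z)=\int\ell_x(y+z)\zeta(y)\,dy$. By (5.3) the derivatives of $\bar\ell_x$ grow at most polynomially. Since $\int\Psi^*(Y)q=0$ and every $2\gamma_i>1$, Taylor's formula gives

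$$\int F_t(x,y)\zeta(y)\,dy=(t^{-\Gamma}u)\cdot\nabla\bar\ell_x(0)+o(1/t),\qquad t\to\infty.$$

Let $v\in H_\lambda$ be the nonzero component of $u$ with the smallest $\lambda$. There is nothing to prove unless $\lambda\le1$. Multiply by $t^\lambda$ and use Fatou's lemma to obtain

$$v\cdot\nabla\bar\ell_x(0)\ge0,\qquad\int v\cdot\nabla\bar\ell_x(0)\,\nu(dx)\le\lim_{t\to\infty}t^{\lambda-1}I.$$

Apply this to $\zeta(\cdot-sv)$ and integrate over $s\in[0,1]$. As $\zeta$ is arbitrary, $\ell_x(y+v)\ge\ell_x(y)$ for almost every $(x,y)$. By (5.2) the same holds at $y=0$, and $J(v)\le\lim t^{\lambda-1}I$. Expanding (7.2) at $t^{-\Gamma}\xi$ in the same way gives $\xi\cdot v=0$ on the support of $\sigma$, so $\varphi(v)=0$. If $\lambda<1$, then $d(v)=0$, which is impossible. □

LEMMA 8.2. *One has $\gamma=1$. Let $v^*$ maximize $|\kappa|$ on the compact set $\{v\in\mathscr K:J(v)=1\}$, and set $a=\kappa(v^*)$. Then $a\ne0$, and $Ee^{uY}<\infty$ for $|u|<1/|a|$. Every multiplier $\ell\le1$ satisfies*

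$$|\Delta(\ell)|\le|a|\log\bigl(1/C(\ell)\bigr). \tag{8.1}$$

*Proof.* In Lemma 8.1, $\kappa(u)=EY\Psi^*(Y)$. For odd $j\ge3$ and $r>0$, write $s^j$ as the difference of the nonnegative polynomials $s^{j-1}(s\pm r)^2/(4r)$. Since $c_4>0$, the case $j=3$ gives a vector $u$ with $\kappa(u)\ne0$. Hence $\gamma\ge1$, and $\gamma=1$ by Lemma 7.3. It follows that $\kappa$ does not vanish on $\mathscr K$, and that always $|\kappa(u)|\le|a|I$.

By (7.3), $|c_{j+1}|\le|a|jc_j$ for even $j$. For odd $j$,

$$c_{j+1}\le\tfrac12|a|\bigl((j+1)c_{j+1}/r+(j-1)c_{j-1}r\bigr),$$

and minimizing over $r$ gives $c_{j+1}\le a^2(j^2-1)c_{j-1}$. Therefore $|c_j|\lesssim|a|^jj!$. The cumulant series, and with it the moment series, converges for $|u|<1/|a|$. Integrating $e^{uY}$ against $\ell q\le q$ gives $C(\ell)e^{u\Delta(\ell)}\le1$ for these $u$, which is (8.1). □

The next lemma describes the points that vary along a direction in $\mathscr K$. They will be called the *cuts* along $v$. A cut is *hard* if $\alpha_x=0$. The last assertion adapts an argument for self-similar processes; see Vervaat (1985).

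LEMMA 8.3. *Let $v\in\mathscr K$ and $J(v)=1$. Almost every $\ell_x$ is either constant along $v$ or of the form*

$$\ell_x(h)=\alpha_x+\beta_x1\{D_x(h)>s_x\},\qquad\beta_x>0,\quad D_x(0)=0,\quad D_x(h+sv)=D_x(h)+s.$$

*Under $\beta\,d\nu$, the level $s_x$ and the pair $(\alpha_x/\beta_x,D_x)$ are distributed as the product of Lebesgue measure and a probability measure $\Theta$. The latter is invariant under $D\mapsto D(y+\cdot)-D(y)$ and $D\mapsto t^{-1}D(t^\Gamma\cdot)$.*

*If the cuts are hard, then $\rho(h)=\int|D(h)|\,d\Theta\le d^2(h)$. If moreover $\rho$ vanishes on every $H_\lambda$ with $\lambda>1$, then $D$ is a random linear form that vanishes on every $H_\lambda$ with $\lambda\ne1$.*

*Proof.* Since $d^2(sv)=|s|d^2(v)$, the increments of $s\mapsto\sqrt{\ell(h+sv)}$ over disjoint intervals are orthogonal in $L_2(\nu)$. They are nonnegative, and so have disjoint supports. Thus for almost every $x$ the nondecreasing function $s\mapsto\ell_x(h+sv)$ takes at most two values on the rationals. Write it as $\alpha(h)+\beta(h)1\{s>s(h)\}$.

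On $\{\beta(0)>0\}$ divide these step functions by $\beta(0)$ and move the origin of $s$ to $s(0)$. Call the results $f_h$. By invariance along $v$, the distribution of $(s(0),(f_h))$ under $\beta(0)\,d\nu$ is a product $ds\otimes\Theta$, where $\Theta$ has mass $J(v)=1$. Hence

$$\iint\bigl(\sqrt{f_h(s)}-\sqrt{f_0(s)}\bigr)^2ds\,d\Theta\le d^2(h)<\infty. \tag{8.2}$$

So $f_h$ and $f_0$ have the same limits at $\pm\infty$. By symmetry between $0$ and $h$, the set $\{\beta(h)>0\}$ does not depend on $h$, and neither do $\alpha(h)$ and $\beta(h)$ on this set. Put $s_x=s(0)$ and $D(h)=s(0)-s(h)$. The invariances of $\Theta$ follow from (5.2). For hard cuts the left side of (8.2) is $\rho(h)$.

The function $\rho$ is subadditive and $\rho(t^\Gamma h)=t\rho(h)$. So it vanishes on $H_\lambda$ for $\lambda<1$. For $e\in H_1$, the integrable variable $D(2e)/2$ is the average of $D(e)$ and $D(2e)-D(e)$, and all three have the same law. By strict convexity of $\sqrt{1+s^2}$ they are equal almost surely. Under the last hypothesis, stationarity now shows that all second differences of $D$ vanish. Being continuous, the map $D:\mathbb R^m\to L_1(\Theta)$ is linear. □

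LEMMA 8.4. *The cuts along $v^*$ are hard and $D$ is linear. For almost all $q$ and $D$, the function $1\{D>s\}$ is a multiplier for every $s$, and*

$$\Delta(1\{D>s\})=a\log\bigl(1/q(D>s)\bigr)\quad\text{if } q(D>s)>0. \tag{8.3}$$

*Proof.* (i) By Lemma 7.1(a), the cut at level $s$ is a multiplier for almost every $s$. By right continuity it is one for every $s$. Its square is a multiplier too. Indeed, normalized by their maximum the cuts are bounded by one, and almost every cut is in the support of their distribution in $L_1(w)$. So one may pass to the limit in Lemma 7.1(a) with $k=2$.

Now $\ell^2+\alpha(\alpha+\beta)=(2\alpha+\beta)\ell$. If $\alpha>0$, this expresses a translate of $G$ as a proper mixture of $G$ and another translate. Comparing variances gives $\Delta(\ell)=0$.

(ii) An observation under $P_{sv^*}$ is obtained from one under $P_0$ by adding Poisson points of intensity $\beta\,d\nu$ with levels in $[0,s)$. These arrive at rate one as $s$ increases, and the mean of $S$ increases by $as$. Sum the expected jumps of $S$ over $s\in[0,1]$ by Mecke's formula. Translation invariance, followed by (6.1) and the stationarity of $\Theta$, gives

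$$a=\int E_0\,\Delta\bigl(\alpha+\beta1\{D>0\}\bigr)\,d\Theta=\int E_0\int\Delta\bigl(\alpha+\beta1\{D>D(h)\}\bigr)\,q(h)\,dh\,d\Theta .$$

The last integrand vanishes if $\alpha>0$. Otherwise, by (8.1), its absolute value is at most $|a|$ times $-\log q(D>D(h))$. Under $q$ the latter variable is standard exponential, because the level sets of $D$ are Lebesgue null. This justifies the calculation, and shows that the bound is attained almost everywhere, with the sign of $a$. Hence the cuts are hard, and (8.3) follows by continuity in $s$.

(iii) Let $D_1,D_2,\dots$ be independent with law $\Theta$. By adding cuts one at a time, (8.3) extends to the sets $B=\bigcap_{i\le k}\{D_i>s_i\}$. The density $\tilde q$ proportional to $e^{Y/(2a)}q$ exists by Lemma 8.2, and satisfies

$$\tilde q(B)=q(B)\,e^{\Delta(1_B)/(2a)}=q(B)^{1/2}.$$

This is divisibility under minima, as in Balkema & Resnick (1977). Draw $h,h'$ independently from $\tilde q$, and $h''$ from $q$. Given $(D_i)$, the sequences $D_i(h)\wedge D_i(h')$ and $D_i(h'')$ have the same law. Couple them to be equal, in such a way that $(h,h')$ and $h''$ are each independent of $(D_i)$.

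By the law of large numbers, the averages of $|D_i(h)-D_i(y)|$ tend to $\rho(h-y)$ for every rational $y$, and similarly for $h'$ and $h''$. For rational $y,y',y''$ the averages of $|D_i(y'')-D_i(y)\wedge D_i(y')|$ tend to their $\Theta$-mean. Letting $(y,y',y'')\to(h,h',h'')$ shows that $D(h)\wedge D(h')=D(h'')$ in $L_1(\Theta)$. Since no two $P_h$ are orthogonal, $Q(p(h)p(h')>0)$ is positive for every pair. Therefore, for Lebesgue almost every $(h,h')$, the minimum $D(h)\wedge D(h')$ belongs to the range of $D$ in $L_1(\Theta)$.

(iv) The set $\{\rho=0\}$ is a closed subgroup that is invariant under $t^\Gamma$. So it is a $\Gamma$-invariant subspace. Suppose that it does not contain some $H_\lambda$ with $\lambda>1$. Then there is a linear form $f\ne0$ that vanishes on it and satisfies $f(t^\Gamma h)=t^\lambda f(h)$. By homogeneity $|f|\lesssim\rho^\lambda$.

By (iii), for almost every $(h,h')$ and $s$ there is $h_s$ with $D(h_s)=(D(h)+s)\wedge D(h')$. Then $\rho(h_s-h_{s'})\le|s-s'|$. Hence $f(h_s)$ is Hölder continuous of order $\lambda>1$, and so is constant. As $s\to\infty$ one has $\rho(h_s-h')\to0$. As $s\to-\infty$ one has $\rho(h_s-h-sv^*)\to0$. Since $f(v^*)=0$, it follows that $f(h)=f(h')$ for almost every pair, a contradiction. Thus $D$ is linear by Lemma 8.3. □

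## 9 Proof of Theorem 3.1

If (iii) holds, then $\sum a_i(h_i+V_i)$ is equivariant in law. By Lemma 2.2 the law of $\sum a_iV_i$ is the limit of a regular sequence. Every regular sequence is regular in the submodel $\{z=0\}$, whose limit is a shift experiment. So (i) follows from Theorem 5.1 of van der Vaart (1991). That (i) implies (ii) is Lemma 6.2.

Assume (ii). If $\gamma=\frac12$, then Lemma 5.1 gives (iii) with normal variables. Otherwise $\kappa$ depends only on the coordinates of the reduced factor, which again satisfies (ii). Then $\gamma=1$ by Lemma 8.2.

For a linear form $\eta$, let $\operatorname{Exp}(\eta)$ be the experiment of observing $\eta(h)-V$, with $V$ standard exponential. It is equivalent to the Poisson process with intensity $1\{\eta(h)>s\}\,ds$. Up to the signs of the coordinates, it remains to prove the following.

*If a reduced experiment satisfies* (ii), *then there are coordinates $(h_1,\dots,h_k,z)$ such that $\kappa=\sum a_ih_i$ with $a_i\ne0$, and the experiment is the product of the $\operatorname{Exp}(h_i)$ and an experiment that depends on $z$ only.*

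This is trivial for $\kappa=0$, with $k=0$. We proceed by induction on the dimension.

**Step 1: restriction to a hyperplane.** Choose $\eta$ in the support of the law of $D$ in Lemma 8.4, such that (8.3) holds with $D=\eta$ for almost every $q$. Set $U(y)=-\log q(\eta>y)$. Under $q$ the variable $U(\eta)$ is standard exponential, and (8.3) says that

$$E_q\bigl[e^{i\tau Y};U(\eta)>u\bigr]=e^{-u}e^{i\tau au}\hat G(\tau).$$

Differentiate in $u$. Given $\eta=y$, the variable $Y$ has characteristic function $e^{i\tau aU(y)}(1-i\tau a)\hat G(\tau)$. So its conditional law is a translate of a fixed law, and for almost every $y$ under the law $\mu$ of $\eta$,

$$E_q[\kappa\mid\eta=y]+a=S+aU(y)=E_q[\kappa\mid\eta>y]. \tag{9.1}$$

The conditional law of $h$ given $\eta=y$ is the posterior in the experiment restricted to $\{\eta=y\}$. By Fubini's theorem and translation invariance, the restriction to the $\Gamma$-invariant hyperplane $\ker\eta$ satisfies (ii). The induction hypothesis gives coordinates $(h_2,\dots,h_k,z)$ on $\ker\eta$. Let $e_i\in\ker\eta$ be the basis vector that corresponds to $h_i$. Extend the coordinates linearly to $\mathbb R^m$, and write $y=\eta(h)$ and $\kappa=a_1y+\sum_{i\ge2}a_ih_i$.

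**Step 2: the factors of the restriction are factors of $\mathscr E$.** Since $d^2(se_i)=|s|$, (2.4) gives $e_i\in H_1$. By the uniqueness in § 5, applied on $\ker\eta$, one has $e_i\in\mathscr K$ and $J(e_i)=1$, and the cuts along $e_i$ are hard, with $D=h_i$ on $\ker\eta$. This hyperplane contains every $H_\lambda$ with $\lambda\ne1$. There $h_i$ vanishes, by the scale invariance in Lemma 8.3. That lemma therefore gives $D=h_i-by$ on $\mathbb R^m$, where the slope $b$ has a law $\Theta_i$ with finite mean $\bar b_i$.

These families of cuts are disjoint. The Gaussian part and all other points are constant along $e_2,\dots,e_k$. Hence the likelihood is proportional to

$$r(y,z)\prod_{i\ge2}e^{-(h_i-\bar b_iy)}1\{h_i>F_i(y)\},$$

where $r$ is the likelihood of the remaining part and $F_i(y)=\sup(s+by)$, the supremum taken over the observed cuts $(s,b)$ along $e_i$. Under $P_0$ the function $F_i$ is finite, convex and piecewise linear, and $F_i'(0)$ has law $\Theta_i$. Now

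$$W(y):=E_q[\kappa\mid\eta=y]=a_1y+\sum_{i\ge2}a_i\bigl(F_i(y)+1\bigr)$$

is continuous. By (6.1), $P_0$-almost surely zero belongs to the support of $\mu$ and $\mu(0,\infty)>0$. So (9.1) gives

$$W(0)+a=\frac1{\mu(0,\infty)}\int_0^\infty W\,d\mu. \tag{9.2}$$

Suppose that $\Theta_i$ is not degenerate. With positive probability the slopes $b<F_i'(0)$ then have positive $\Theta_i$-measure. Add a cut with such a slope and level $F_i(0)+\epsilon$. This increases $F_i$ by a function $\pi$ with $\pi(0)=\epsilon$ and

$$0\le\pi(y)\le\bigl(\epsilon-(F_i'(0)-b)y\bigr)^+,\qquad y\ge0.$$

It multiplies $\mu$ by $e^{-\pi}$, up to normalization, and so leaves its support unchanged. Hence (9.2) remains valid for almost every $(b,\epsilon)$. As $\epsilon\downarrow0$, its left side changes by $a_i\epsilon$. Its right side changes by $O(\epsilon)\,\mu(0,O(\epsilon))=o(\epsilon)$. This is a contradiction.

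Thus every $\Theta_i$ is degenerate. Rename $h_i-\bar b_iy$ as $h_i$, and adjust $a_1$. Then $\mathscr E$ is the product of $\operatorname{Exp}(h_2),\dots,\operatorname{Exp}(h_k)$ and an experiment $\mathscr F$ that depends on $(y,z)$ only.

**Step 3: the last factor.** The $F_i$ are now constant. By (9.1), $U(y)=c(y-y_0)$ for $\mu$-almost every $y$, where $c=a_1/a$ and $y_0$ depends on $q$. So $c>0$, and $\mu$ is the exponential law of rate $c$ on $(y_0,\infty)$.

The form $\eta$ lies in the support of the law of $D$ and is not a multiple of any $h_i$. Hence a positive proportion $c'$ of the cuts along $v^*$ belongs to $\mathscr F$. Consider such a cut $1\{D>s\}$, with $C=q(D>s)>0$. It leaves the independent posterior factors of $h_2,\dots,h_k$ unchanged. By (8.3) it translates the law of $\kappa$ by $a\log(1/C)$. Dividing characteristic functions shows that it translates the law of $\eta$ by $c^{-1}\log(1/C)$.

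The image of $q1\{D>s\}$ under $\eta$ is therefore the restriction of $\mu$ to $(y_0+c^{-1}\log(1/C),\infty)$. So every set $\{D>s\}$ agrees $q$-almost everywhere with a set $\{\eta>s'\}$, and $D$ is $q$-almost everywhere a function of $\eta$. As $q$ is a Lebesgue density, the two forms are proportional. They are equal, because both take the value one at $v^*$.

These cuts thus constitute the experiment $\operatorname{Exp}(h_1)$, where $h_1=c'\eta$. What remains of $\mathscr E$ is constant along $v^*,e_2,\dots,e_k$. The forms $h_1,\dots,h_k$ are linearly independent on the span of these vectors. Complete them to a coordinate system by forms $z$ that vanish on this span. This finishes the induction. □
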